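\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,bm}

\newcommand{\vect}[1]{\bm{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ZZ}{\mathcal{Z}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\begin{frontmatter}

\title{Exact Conic Reformulations under Quadratic Decision Rules:\\ A One-Variable Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Woolnough, Jeyakumar and Li showed that a two-stage adjustable robust linear program with a ball uncertainty set and a parameterized Quadratic Decision Rule (QDR) has an exact semi-definite program (SDP) reformulation. Their proof calls on the $\mathcal S$-lemma. We give a self-contained proof that rests instead on one observation: a quadratic polynomial in $t$ that vanishes at $0$ is $t$ times an affine function. It needs no convexity theorem for quadratic maps, no separation or duality theorem, no optimality conditions and no diagonalization. The second order cone program (SOCP) reformulation for separable rules then follows by treating one coordinate at a time. Problems with adjustable variables in the objective are covered as well.
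\end{abstract}

\begin{keyword}
Adjustable robust optimization \sep quadratic decision rules \sep semi-definite programs \sep second order cone programs \sep $\mathcal S$-lemma
\end{keyword}

\end{frontmatter}

\section{Introduction}

This note concerns the two-stage Adjustable Robust Optimization (ARO) problem
\[
(P_0)\qquad \min_{\vect x,\,\vect y(\cdot)}\ \vect c^T\vect x
\quad\text{s.t.}\quad
A(\vect z)\vect x+B\vect y(\vect z)\le \vect d(\vect z),\quad \forall \vect z\in\ZZ,
\]
where $\ZZ=\{\vect z\in\R^l:\|\vect z\|^2\le r^2\}$ is a Euclidean ball of radius $r>0$. The vector $\vect x\in\R^n$ is chosen before $\vect z$ is known, and $\vect y(\vect z)\in\R^k$ is chosen afterwards. The data $A(\vect z)\in\R^{m\times n}$ and $\vect d(\vect z)\in\R^m$ are affine in $\vect z$, and $B\in\R^{m\times k}$ is constant.

To make $(P_0)$ finite-dimensional, one confines $\vect y(\cdot)$ to a family of decision rules, such as the affine or the quadratic ones \cite[Chapter 14]{BEN}. Woolnough, Jeyakumar and Li \cite{WJL} studied a parameterized quadratic family. Their main theorem \cite[Theorem 2.3]{WJL} says that the resulting problem is equivalent to an explicit SDP.

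The difficulty in that theorem is to produce a multiplier for each constraint. In \cite{WJL}, and again in the recent paper \cite{DCJL}, the multipliers come from Yakubovich's $\mathcal S$-lemma \cite{Yak}. A complete proof along these lines therefore includes a proof of that lemma. The standard ones \cite{PT} pass through Dines' convexity theorem, semi-definite relaxation, or Yuan's lemma. Our contributions are the following.

\begin{itemize}
\item[(i)] We prove the main theorem of \cite{WJL} at full strength, without quoting any result on quadratic forms. The multipliers are obtained in one paragraph (Lemma \ref{lem:chord}), from the fact that an affine function that is nonnegative at both ends of an interval is nonnegative on it.

The statement of Lemma \ref{lem:chord} is classical. The choice of the multiplier as the infimum of a ratio, and the comparison of ratios on the two sides of a quadric, are taken from the theorem of Krein and \v{S}mul'jan on Hermitian forms \cite{KS,Bog,GMM}, which is the closest earlier work. Restriction to lines is also a familiar device; see, for example, \cite{Hau}. What we add is the way the ratios are compared, by dividing out a root at the exterior point. We are not aware of an earlier use of this step, although something so elementary may have been noticed before.

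\item[(ii)] We derive the SOCP reformulation of \cite{WJL} for separable rules directly from the same lemma, with no matrix inequality, Schur complement or splitting of the index set. The observation that separability leads to second order cone constraints goes back to Ben-Tal and den Hertog \cite{BH}.
\end{itemize}

Section 2 proves the SDP and SOCP reformulations. Section 3 treats adjustable variables in the objective. Section 4 compares the proof with earlier ones, and Section 5 concludes.

\section{Quadratic Decision Rules \& a Direct Proof of Exactness}

We write $\mathbb S_l$ for the real symmetric $l\times l$ matrices, $I_l$ for the identity, and $M\succeq0$ when $M$ is positive semi-definite. A \emph{quadratic function} is a real polynomial of degree at most two. A \emph{solution} of a problem is an optimal solution, and $\min(\cdot)$ is its optimal value in $[-\infty,+\infty]$, attained or not. We put
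\[
g(\vect z)=r^2-\|\vect z\|^2,\qquad\text{so that}\qquad \ZZ=\{\vect z:g(\vect z)\ge0\}.
\]

\begin{definition}[{\bf Quadratic Decision Rule} \cite{WJL}]\label{def:qdr}
For a fixed $\theta\in[0,1]$, a parameterized QDR is a map
\begin{equation}\label{eq:rule}
\vect y(\vect z)=\theta(\vect y_0+W\vect z)+(1-\theta)\big(\vect z^TQ_1\vect z,\dots,\vect z^TQ_k\vect z\big)^T
\end{equation}
with $\vect y_0\in\R^k$, $W\in\R^{k\times l}$ and $Q_1,\dots,Q_k\in\mathbb S_l$.
\end{definition}

\noindent\textbf{General rules and the SDP}.
Under \eqref{eq:rule} the decision variable is $\vect\xi=(\vect x,\vect y_0,W,Q_1,\dots,Q_k)$. Written row by row, $(P_0)$ becomes
\[
(P)\qquad
\begin{aligned}
\min_{\vect\xi}\quad&\vect c^T\vect x\\
\text{s.t.}\quad&(\vect a_i+A_i\vect z)^T\vect x+\vect b_i^T\vect y(\vect z)\le d_{0,i}+\vect d_i^T\vect z,\\
&\forall\vect z\in\ZZ,\quad i=1,\dots,m,
\end{aligned}
\]
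with $\vect a_i\in\R^n$, $A_i\in\R^{n\times l}$, $\vect b_i\in\R^k$, $d_{0,i}\in\R$ and $\vect d_i\in\R^l$. The slack in row $i$ is the quadratic function
\[
f_i(\vect z)=\alpha_i+\vect u_i^T\vect z-\vect z^TH_i\vect z,
\]
whose coefficients are affine in $\vect\xi$:
\begin{gather*}
\alpha_i=d_{0,i}-\vect a_i^T\vect x-\theta\vect b_i^T\vect y_0,\qquad
\vect u_i=\vect d_i-A_i^T\vect x-\theta W^T\vect b_i,\\
H_i=(1-\theta)\sum_{j=1}^k(\vect b_i)_jQ_j .
\end{gather*}
In this notation, and with its diagonal blocks listed separately, the SDP of \cite{WJL} is
\[
(P\text{-QDR})\qquad
\begin{aligned}
\min_{\vect\xi,\ \vect\lambda\in\R^m_+}\quad&\vect c^T\vect x\\
\text{s.t.}\quad&P_i:=\begin{bmatrix}\alpha_i-\lambda_ir^2&\frac12\vect u_i^T\\[2pt] \frac12\vect u_i&\lambda_iI_l-H_i\end{bmatrix}\succeq0,\quad i=1,\dots,m.
\end{aligned}
\]

The next lemma supplies the multipliers $\lambda_i$.

\begin{lemma}[{\bf The Multiplier}]\label{lem:chord}
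A quadratic function $f$ is nonnegative on $\ZZ$ if and only if $f\ge\lambda g$ on $\R^l$ for some $\lambda\ge0$.
\end{lemma}

\begin{proof}
Sufficiency is clear. Suppose that $f\ge0$ on $\ZZ$, and set
\[
\lambda=\inf\{f(\vect z)/g(\vect z):g(\vect z)>0\}.
\]
Since $g(\vect 0)>0$, we have $0\le\lambda<\infty$, and $f\ge\lambda g$ holds wherever $g\ge0$.

Now let $g(\vect v_0)<0$ and put $\mu=f(\vect v_0)/g(\vect v_0)$. Take any $\vect v_1$ with $g(\vect v_1)>0$, and write $\vect v_t=(1-t)\vect v_0+t\vect v_1$. The quadratic function $f-\mu g$ vanishes at $\vect v_0$, so
\begin{equation}\label{eq:key}
f(\vect v_t)-\mu g(\vect v_t)=t\,h(t)\qquad\text{with $h$ affine.}
\end{equation}
The line enters and leaves the ball at times $t_1,t_2$ with $0<t_1<1<t_2$. At these times $g=0$ and $f\ge0$, so $h(t_1)\ge0$ and $h(t_2)\ge0$. Hence $h(1)\ge0$, that is, $\mu\le f(\vect v_1)/g(\vect v_1)$. As $\vect v_1$ was arbitrary, $\mu\le\lambda$. Multiplying by $g(\vect v_0)<0$ gives $f(\vect v_0)\ge\lambda g(\vect v_0)$.
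\end{proof}

We can now prove the main theorem of \cite{WJL}.

\begin{theorem}[{\bf Exactness of the SDP}]\label{thm:sdp}
Let $\theta\in[0,1]$. A point $\vect\xi$ is feasible for $(P)$ if and only if $(\vect\xi,\vect\lambda)$ is feasible for $(P\text{\rm-QDR})$ for some $\vect\lambda\in\R^m_+$. The same holds with ``a solution of'' in place of ``feasible for'', and $\min(P)=\min(P\text{\rm-QDR})$.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:chord}, row $i$ of $(P)$ holds on $\ZZ$ if and only if, for some $\lambda_i\ge0$,
\begin{equation}\label{eq:global}
f_i(\vect z)-\lambda_ig(\vect z)
=\begin{bmatrix}1\\ \vect z\end{bmatrix}^TP_i\begin{bmatrix}1\\ \vect z\end{bmatrix}\ge0,
\qquad\forall\vect z\in\R^l .
\end{equation}
This is equivalent to $P_i\succeq0$. Indeed, the inequality extends by scaling to all vectors with nonzero first coordinate, and then by continuity to all vectors. This proves the assertion on feasibility. Both problems minimize $\vect c^T\vect x$, which does not involve $\vect\lambda$, so the other two assertions follow.
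\end{proof}

\medskip
\noindent\textbf{Separable rules and the SOCP}.
When the matrices $Q_j$ are diagonal, the function in \eqref{eq:global} is a sum of functions of one variable.

\begin{definition}[{\bf Separable Rule} \cite{WJL}]
The rule \eqref{eq:rule} is separable if $Q_j=\operatorname{diag}(q_{1,j},\dots,q_{l,j})$ for every $j$. Problem $(P)$ restricted to separable rules is denoted by $(P_s)$.
\end{definition}

\begin{proposition}[{\bf Nonnegative Separable Quadratics}]\label{prop:sep}
For $\beta\in\R$ and $\vect u,\vect\gamma\in\R^l$, the following are equivalent.
\begin{itemize}
\item[{\rm(I)}] $\beta+\sum_{p=1}^l(u_pz_p+\gamma_pz_p^2)\ge0$ for all $\vect z\in\R^l$.
\item[{\rm(II)}] There are $s_1,\dots,s_l$ with $\sum_{p=1}^ls_p\le\beta$ such that, for every $p$,
\begin{equation}\label{eq:soc}
s_p\ge0,\qquad\gamma_p\ge0,\qquad\|(u_p,\,s_p-\gamma_p)\|\le s_p+\gamma_p .
\end{equation}
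\end{itemize}
\end{proposition}

\begin{proof}
Condition \eqref{eq:soc} says that $s_p,\gamma_p\ge0$ and $u_p^2\le4s_p\gamma_p$. Equivalently, $s_p+u_pt+\gamma_pt^2\ge0$ for all $t\in\R$. Adding these inequalities at $t=z_p$ shows that (II) implies (I). Conversely, assume (I). Each $u_pt+\gamma_pt^2$ is bounded below by $-\beta$, so $s_p=-\inf_t(u_pt+\gamma_pt^2)$ is finite and satisfies \eqref{eq:soc}. Taking the infimum in (I), one coordinate at a time, gives $\beta-\sum_ps_p\ge0$.
\end{proof}

With the abbreviations
\begin{equation}\label{eq:sigma}
\sigma_{p,i}=\sum_{j=1}^k(\vect b_i)_j\,q_{p,j},\qquad
\gamma_{p,i}=\lambda_i-(1-\theta)\sigma_{p,i},
\end{equation}
the SOCP attached to $(P_s)$ is
\[
(P_s\text{-QDR})\qquad
\begin{aligned}
\min_{\vect\xi,\vect\lambda,\vect s}\quad&\vect c^T\vect x\\
\text{s.t.}\quad&\lambda_i,\ s_{p,i},\ \gamma_{p,i}\ge0,\qquad \sum_{p=1}^ls_{p,i}\le\alpha_i-\lambda_ir^2,\\
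&\big\|\big((\vect u_i)_p,\ s_{p,i}-\gamma_{p,i}\big)\big\|\le s_{p,i}+\gamma_{p,i},
\end{aligned}
\]
where $i=1,\dots,m$, $p=1,\dots,l$, and the matrices $Q_j$ in $\vect\xi$ are diagonal.

\begin{theorem}[{\bf Exactness of the SOCP}]\label{thm:socp}
Let $\theta\in[0,1]$. A point $\vect\xi$ is feasible for (respectively, a solution of) $(P_s)$ if and only if $(\vect\xi,\vect\lambda,\vect s)$ is feasible for (respectively, a solution of) $(P_s\text{\rm-QDR})$ for some $\vect\lambda$ and $\vect s$. The two problems have the same optimal value.
\end{theorem}

\begin{proof}
For a separable rule,
\[
f_i(\vect z)-\lambda_ig(\vect z)=\alpha_i-\lambda_ir^2+\sum_{p=1}^l\big((\vect u_i)_pz_p+\gamma_{p,i}z_p^2\big).
\]
Apply Lemma \ref{lem:chord} and then Proposition \ref{prop:sep} to each row. This gives the assertion on feasibility, and the rest follows because the objectives agree.
\end{proof}

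\begin{remark}[{\bf The quantities $\sigma_{p,i}$}]
In the arXiv text of \cite{WJL}, the $\sigma_{p,i}$ are listed as variables of the SOCP. Their relation \eqref{eq:sigma} to the $q_{p,j}$ is given in the accompanying theorem, which also asks that $\sigma_{p,i}\ge0$. The relation has to be part of the program, and the sign condition has to be dropped, as above.

To see this, let $n=k=l=r=1$ and $\theta=\frac12$, and minimize $x$ subject to $-y(z)\le-z$, $-y(z)\le z$ and $y(z)-x\le0$ on $[-1,1]$. The optimal value is $1$. It is attained by $y(z)=\frac12(1+z^2)$, for which $\vect\sigma=(-1,-1,1)$. If $\vect\sigma$ were a free variable, then $x=\frac12$, $y_0=1$, $W=0$, $\vect\lambda=\vect0$, $\vect s=(\frac12,\frac12,0)$, $\vect\sigma=(-1,-1,0)$ would be feasible for the SOCP, with value $\frac12$. Theorem \ref{thm:sdp} needs no such amendment.
\end{remark}

\section{ARO Problems with Adjustable Variables in the Objective}

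Let $\vect w\in\R^k$. Let $(\overline P)$ and $(\overline P_s)$ be the problems $(P)$ and $(P_s)$ with the objective
\[
\vect c^T\vect x+\max_{\vect z\in\ZZ}\vect w^T\vect y(\vect z).
\]
Form $(\overline P\text{-QDR})$ and $(\overline P_s\text{-QDR})$ from the two conic programs of Section 2 as follows. Introduce a variable $\tau\in\R$, minimize $\vect c^T\vect x+\tau$, and impose all the constraints, including $\lambda_i\ge0$, also for $i=m+1$. For this index take
\[
\vect b_{m+1}=\vect w,\qquad
\alpha_{m+1}=\tau-\theta\vect w^T\vect y_0,\qquad
\vect u_{m+1}=-\theta W^T\vect w,
\]
and define $H_{m+1}$, $\sigma_{p,m+1}$ and $\gamma_{p,m+1}$ by the same formulas as before.

\begin{corollary}
Let $\theta\in[0,1]$. A point $\vect\xi$ solves $(\overline P)$ if and only if it extends to a solution of $(\overline P\text{\rm-QDR})$, and the two optimal values agree. The same holds for $(\overline P_s)$ and $(\overline P_s\text{\rm-QDR})$.
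\end{corollary}

\begin{proof}
The maximum in the objective is the least $\tau$ such that $-\tau+\vect w^T\vect y(\vect z)\le0$ on $\ZZ$. This is one more row of the kind allowed in $(P)$, with first-stage variable $(\vect x,\tau)$. Apply Theorems \ref{thm:sdp} and \ref{thm:socp}.
\end{proof}

\section{Earlier Proofs: Comparisons of Tools \& Scope}

Nothing in this section is used above. Since the passage from the multiplier to the SDP is routine, we compare the ways of obtaining the multiplier. Lemma \ref{lem:chord} uses an infimum of real numbers, the two ends of a chord, and the factorization \eqref{eq:key}.

\medskip
\noindent\textbf{Proofs of the $\mathcal S$-lemma}.
Yakubovich's proof \cite{Yak} needs the convexity of the joint range of two quadratic forms \cite{Din}, followed by a separation argument. The relaxation proofs \cite{BN,SZ} need conic duality and a way to pass from a positive semi-definite matrix back to a vector. A third proof in \cite{PT} first establishes Yuan's theorem of the alternative \cite{Yuan}. Hauser \cite{Hau} develops a dual cone calculus for certain nonconvex planar sets, and Tuy and Tuan \cite{TT} use a topological minimax theorem. For the equality version, Nguyen and Sheu \cite{NS} determine when a quadric can separate a quadratic sublevel set; see also \cite{WSN}. Each of these routes has an intermediate theorem with a proof of its own. Lemma \ref{lem:chord} has none.

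\medskip
\noindent\textbf{Proofs that exploit the ball}.
The multiplier can also be read off from the optimality conditions for the trust-region problem \cite{Gay,MS}. One obtains a minimizer by compactness, distinguishes the interior and boundary cases, and applies the Lagrange multiplier rule with its sign condition. One then shows that the Hessian of the Lagrangian is nonnegative on non-tangent directions, and passes to a limit for the tangent ones. Alternatively, one diagonalizes and applies convex optimality conditions to a lifted problem \cite{BH}. Our proof uses no minimizer, derivative or eigenvalue.

\medskip
\noindent\textbf{The ratio argument}.
The theorem of Krein and \v{S}mul'jan \cite{KS} concerns Hermitian forms $F$ and $G$, with $G$ indefinite and $F\ge0$ wherever $G=0$. It states that
\[
F(\vect u)/G(\vect u)\le F(\vect v)/G(\vect v)\qquad\text{whenever } G(\vect u)<0<G(\vect v).
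\]
The usual proof \cite[Chapter II]{Bog} normalizes $\vect u$ and $\vect v$, expands both forms at $\varepsilon\vect u+\vect v$, and chooses a complex number $\varepsilon$ of modulus one to control both mixed terms. Over the reals this choice is unavailable. One can instead take the two real roots of $G(t\vect u+\vect v)=0$, eliminate the mixed term of $F$ between the two resulting inequalities, and use the product of the roots. That argument is also short, and our gain over it is smaller than over the others. The gain is that \eqref{eq:key} removes the computation. Nothing is normalized or expanded, no mixed term appears, and only the order of the two roots is used.

\medskip
Several of the proofs above apply to any quadratic constraint with a strictly feasible point. Our argument reaches the same generality with a few more lines, so its brevity is not due to the ball alone.

\begin{proposition}[{\bf The Inhomogeneous $\mathcal S$-Lemma} \cite{Yak}]\label{prop:general}
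Lemma \ref{lem:chord} remains true for $\ZZ=\{\vect z:g(\vect z)\ge0\}$, where $g$ is any quadratic function that is positive somewhere.
\end{proposition}

\begin{proof}
Follow the proof of Lemma \ref{lem:chord}. Only the inequality $h(1)\ge0$ needs a new argument. There is still $t_1\in(0,1)$ with $g(\vect v_{t_1})=0$, and so $h(t_1)\ge0$. Suppose that $h(1)<0$. Then $h$ has negative slope, and $t\,h(t)<0$ for all $t\notin[0,1]$. By \eqref{eq:key}, $g(\vect v_t)$ cannot vanish for such $t$. It is therefore negative for all $t\le0$ and positive for all $t\ge1$, so it has no $t^2$ term. Now \eqref{eq:key} gives $f(\vect v_t)\to-\infty$ as $t\to+\infty$, although $\vect v_t\in\ZZ$ for $t\ge1$. This is a contradiction.
\end{proof}

\section{Conclusion and Outlook}

The exact SDP and SOCP reformulations of \cite{WJL} all follow from the factorization \eqref{eq:key} along a chord of the uncertainty set. By Proposition \ref{prop:general}, the same factorization yields the multipliers for any uncertainty set given by one strictly feasible quadratic inequality. The proof of Lemma \ref{lem:chord} depends on a single function $g$ vanishing at both ends of the chord. For an intersection of ellipsoids the two ends may lie on different quadrics, and the argument does not apply as it stands.

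\end{document}
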